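\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{hypothesis}{Hypothesis}
\newcommand{\err}{\operatorname{err}}
\newcommand{\F}{\mathbb F}

\title{The Spin Cost of Training Quantized Neural Networks with Ising Optimization: Conditional Lower Bounds and Smaller Encodings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many spins an Ising machine needs to train a quantized neural network. A machine with $d$ spins has about $d^2$ couplers, so counting leaves open that $N$ samples fit into roughly $\sqrt N$ spins. We rule this out for Hamiltonians whose ground states include every zero-error network, assuming the non-uniform nondeterministic strong exponential time hypothesis. The couplers may be all-to-all and arbitrary real numbers. Each lower bound holds for any fixed $\delta>0$ and infinitely many sizes. For an explicit family of single-neuron problems, the need for $N^{1-\delta}$ spins is equivalent to the hypothesis. We then consider fully connected ternary networks with $U$ binary neurons and $P$ parameters, whose depth, width $W$ and sample count are polynomially related. Exact training needs $(NU)^{1-\delta}$ spins, and merely excluding networks with error above $99\%$ needs $(U\min\{N,P\})^{1-\delta}$. These bounds hold on \emph{every} dataset with distinct inputs of dimension at most $W/8$, provided that the network is polynomially overparameterized or that a network of half its width and depth fits the labels. With spins multiplied by coefficient bits, they extend to adaptive hybrid algorithms that make polynomially many Ising calls and respect a black-box side constraint. Unconditionally, we construct encodings within a factor $W^{0.38}$ of $P+NU$ and $P+U\min\{N,P\}$, respectively. The lower bounds rest on an unconditional theorem: one second-moment matrix verifies a large batch of ground states at an almost linear cost per state.
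\end{abstract}

\section{Introduction}

Quantized neural networks replace floating-point parameters by a few discrete levels, which makes inference cheap on small devices~\cite{hubara}. Their training is a combinatorial problem. Ising machines search for minima of quadratic functions of bits~\cite{mohseni}, and several groups have proposed them as training hardware~\cite{date,abel,li}. Whether such a proposal scales depends first on the number of spins it consumes.

Li et al.~\cite{li} compile a network with $P$ parameters and $N$ samples into $O(NP)$ logical spins at fixed quantization, preserving all global optima. With a statistically sufficient sample this becomes $O(P^2)$ at fixed accuracy. They also decompose the problem so that each Ising call has single-sample size. With pairwise interactions, however, the decomposition is only guaranteed to give a lower bound on the loss. This leaves the central question open: can a better compiler or hybrid algorithm keep the guarantee of global training and avoid paying spins for every sample?

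There is a good reason to expect savings. A fully connected machine with $d$ spins has about $d^2$ couplers, and the data could be stored there. Anthony, Boros, Crama and Gruber~\cite{abcg} showed that this works for general pseudo-Boolean functions: a function with $2^p$ coefficients can be made quadratic with $O(2^{p/2})$ auxiliary variables. Lower bounds that count parameters or instance bits stop at the same square root.

We pass this barrier by using convexification as a tool for lower bounds. If a sum of rank-one atoms has ground-state average energy, then every atom is a ground state. This is the principle behind the exact lifts of~\cite{burer,li}. It means that many ground states can be verified from their second-moment matrix alone. Fast rectangular matrix multiplication forms that matrix at an almost linear cost per state, however dense or precise the couplers are. A small Hamiltonian for training would therefore give unexpectedly short proofs of Boolean tautologies.

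Our lower bounds assume that such proofs do not exist, in the form of the non-uniform nondeterministic strong exponential time hypothesis (NUNSETH)~\cite{carmosino} or a weaker version for formulas. They hold for infinitely many sizes. They concern encodings that retain every zero-error network and algorithms that can respect a side constraint. The contributions are as follows.
\begin{itemize}
\item \emph{Batch verification and one spin per sample}: We prove unconditionally that ground states of any $d$-spin Hamiltonian can be verified in large batches with $d^{1+\eta}$ gates per state, for any $\eta>0$. It follows that NUNSETH is equivalent to an almost linear spin bound for an explicit single-neuron family. Under that hypothesis, the usual practice of giving every inequality, clause or monomial its own auxiliary variables has the optimal worst-case exponent.

\item \emph{Neurons times samples}: For deep ternary networks with $U$ binary neurons, we prove lower bounds close to $NU$ for exact training and $U\min\{N,P\}$ at any fixed tolerance. They apply to every dataset meeting the mild conditions of Definition~\ref{def:admissible}. We also reduce the $O(NP)$ upper bound, leaving only the excess exponent of matrix multiplication between the two.

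\item \emph{Limits of hybrid decomposition}: The same bounds apply to spins times coefficient bits in any adaptive algorithm that makes polynomially many calls and accesses one side constraint only through the machine. The classical host may be randomized and computationally unbounded.
\end{itemize}

\section{Results}
\subsection{Framework overview}

A \emph{Hamiltonian} on $d$ spins is a real polynomial of degree at most two on $\{0,1\}^d$, and its minimizers are its \emph{ground states}. A training problem consists of classifiers $f_\theta$, indexed by code strings $\theta\in\{0,1\}^p$, and $N$ labelled samples. Write $\err(\theta)$ for the fraction of misclassified samples. The problem is \emph{realizable} if some $\theta$ has zero error. Logarithms are to base two.

\begin{definition}[Ising encoding]\label{def:encoding}
Let $0\le\varepsilon<1$. An \emph{$\varepsilon$-encoding} of a realizable problem is a Hamiltonian $H(\theta,v)$ on the $p$ code spins and any auxiliary spins $v$, such that
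\begin{align}
\{\theta:\err(\theta)=0\}\subseteq
\{\theta:(\theta,v)\text{ is a ground state for some }v\}\subseteq
\{\theta:\err(\theta)\le\varepsilon\}.
\end{align}
It is \emph{exact} if $\varepsilon=0$.
\end{definition}

There is no restriction on connectivity, on precision, or on the time spent finding $H$. Linear equalities on binary variables can be added as squared penalties at no cost in spins. The definition therefore covers the constrained models of~\cite{li} once their variables are given finite codes, as in the spin count there. Some condition like the first inclusion is unavoidable, since local fields could otherwise point at one precomputed solution.

A nondeterministic circuit accepts an input if some setting of its additional guess bits makes it output one. We use two hypotheses about such circuits.

\begin{hypothesis}[NUNSETH~\cite{carmosino}]\label{hyp:dnf}
For every $\gamma>0$ there is a $k$ such that the $k$-DNF tautologies on $n$ variables are not recognized by nondeterministic circuits of size $O(2^{(1-\gamma)n})$.
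\end{hypothesis}

\begin{hypothesis}[Formula version]\label{hyp:formula}
For every $\gamma>0$ there is a $c$ such that the tautologies among $\{\wedge,\vee,\neg\}$-formulas with $n$ variables and at most $n^c$ leaves are not recognized by nondeterministic circuits of size $O(2^{(1-\gamma)n})$.
\end{hypothesis}

Hypothesis~\ref{hyp:dnf} implies Hypothesis~\ref{hyp:formula}, because a $k$-DNF without repeated terms has polynomial size.

\subsection{Batch verification of ground states}

Evaluating a dense Hamiltonian directly takes about $d^2$ operations on numbers of unrestricted length. Both the density and the precision can be amortized away.

\begin{theorem}[Almost linear batch verification]\label{thm:batch}
For every $\eta>0$ there is an integer $\kappa$ with the following property. Let $H$ be a Hamiltonian on $d$ spins and let $K=d^\kappa$. Then a Boolean circuit with $O_\eta(Kd^{1+\eta})$ gates decides whether $K$ given states are all ground states of $H$.

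Consequently, the $K$-tuples of ground states of $H$ are the projection of the ground states of a Hamiltonian with $O_\eta(Kd^{1+\eta})$ spins, a bounded-degree interaction graph and bounded integer coefficients.
\end{theorem}

The theorem is unconditional and is proved in Section~\ref{sec:moment}.

\subsection{Logical-spin complexity of a single neuron}

Let $\sigma(z)=\min\{1,\max\{0,z\}\}$, a piecewise-linear activation that is binary on integers. For $k,m\ge1$, define the problem $\mathcal P_{k,m}$ as follows. Its features are the conjunctions $T$ of at most $k$ literals on $m$ variables, including the empty conjunction. Each $s\in\{0,1\}^m$ gives the input $x_s=(T(s))_T$ with label one. The classifier is $f_\theta(x)=\sigma(\langle\theta,x\rangle)$ with binary weights. Thus $N=2^m$ and $p=O(\log^kN)$.

\begin{theorem}[One spin per sample]\label{thm:neuron}
The following are equivalent.
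\begin{enumerate}
\item Hypothesis~\ref{hyp:dnf} holds.
\item For every $\delta>0$ there is a $k$ such that, for infinitely many $m$, every exact encoding of $\mathcal P_{k,m}$ has more than $N^{1-\delta}$ spins.
\end{enumerate}
\end{theorem}

The equivalence shows that no weaker assumption gives this bound for this family. The bound also applies to three standard modelling steps. A \emph{quadratization} of a function $F$ is a Hamiltonian with $\min_vH(\theta,v)=F(\theta)$ for all $\theta$.

\begin{corollary}[Inequalities, clauses and monomials]\label{cor:model}
Assume Hypothesis~\ref{hyp:dnf}. For every $\delta>0$ and infinitely many $N$, there are explicit objects of each of the following kinds, in $(\log N)^{O_\delta(1)}$ binary variables, that require at least $N^{1-\delta}$ auxiliary spins:
\begin{enumerate}
\item a system of $N$ linear inequalities, or a CNF with $N$ clauses, when the ground states must project onto its solution set;
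\item a polynomial with $N$ monomials, when it is to be quadratized.
\end{enumerate}
\end{corollary}

For these objects, $O(\log\log N)$ auxiliary spins per constraint or monomial suffice, by binary slacks or by~\cite{bcr}. Supplementary Section~\ref{sec:neuron} proves the theorem and the corollary.

\subsection{Logical-spin complexity of deep networks}

Consider $L$ fully connected layers of width $W$:
\begin{align}
a^{(0)}=x\in\{0,1\}^W,\qquad
a^{(\ell)}=\sigma\bigl(M^{(\ell)}a^{(\ell-1)}+b^{(\ell)}\bigr),\qquad
f_\theta(x)=a^{(L)}_1.
\end{align}
All weights and biases lie in $\{-1,0,1\}$, and each is stored as a difference of two bits. There are $U=LW$ neurons, $P=LW(W+1)$ parameters and $p=2P$ code bits. We fix arbitrary constants $\lambda,\nu>0$ and let an integer $t$ grow, with
\begin{align}\label{eq:scaling}
W=2^t,\qquad L=2^{\lceil\lambda t\rceil},\qquad N=2^{\lceil\nu t\rceil},\qquad
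\bar\nu:=\min\{\nu,2+\lambda\}.
\end{align}

\begin{definition}[Admissible dataset]\label{def:admissible}
A dataset with binary labels is \emph{admissible} if its $N$ inputs are distinct and supported on the first $W/8$ coordinates, and at least one of the following holds:
\begin{enumerate}
\item[(i)] $\nu<2+\lambda$, so that there are polynomially more parameters than samples;
\item[(ii)] a network of the same kind, with width $W/2$ and depth $L/2$, fits the labels.
\end{enumerate}
\end{definition}

In case (i) the labels are arbitrary. Lemma~\ref{lem:front} shows that admissible datasets are realizable for large $t$.

\begin{theorem}[Spin lower bounds on every admissible dataset]\label{thm:deep}
Assume Hypothesis~\ref{hyp:formula}, and fix $\lambda,\nu>0$ and $\delta,\varepsilon\in(0,1)$. Each of the following holds for infinitely many $t$.
\begin{enumerate}
\item Every exact encoding of every admissible dataset has more than $(NU)^{1-\delta}$ spins.
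\item Every $\varepsilon$-encoding of every admissible dataset has more than $(U\min\{N,P\})^{1-\delta}$ spins.
\end{enumerate}
\end{theorem}

The proof is in Supplementary Section~\ref{sec:deep}. Part 2 applies even at $\varepsilon=0.99$. When $N\ge P$ it approaches $P^2$ as $\lambda$ grows. Hence the quadratic dependence on $P$ in~\cite[Corollary~1]{li} cannot be lowered by a fixed power for such encodings.

For wide layers, the known encoding can be improved. Let $\omega(\nu)$ be the infimum of the exponents $e$ such that an $r\times r$ matrix and an $r\times\lceil r^\nu\rceil$ matrix can be multiplied by a bilinear algorithm over $\mathbb Q$ with $O(r^e)$ products.

\begin{theorem}[Encodings with fewer spins]\label{thm:upper}
Fix $\lambda,\nu,\delta>0$ and use the scaling \eqref{eq:scaling}.
\begin{enumerate}
\item For every dataset, one can construct in polynomial time a quadratization of $N\err(\theta)$ with $O(LW^{\omega(\nu)+\delta})$ spins and $O(\log W)$-bit integer coefficients.
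\item For fixed $\varepsilon\in(0,1)$, every realizable dataset has an $\varepsilon$-encoding with $O(LW^{\omega(\bar\nu)+\delta})$ spins and coefficients of the same length.
\end{enumerate}
\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
 & Exact & Fixed tolerance\\ \midrule
Encoding of Li et al.~\cite{li} & $\lambda+2+\nu$ & $\lambda+2+\bar\nu$\\
Theorem~\ref{thm:upper} & $\lambda+\omega(\nu)$ & $\lambda+\omega(\bar\nu)$\\
Conditional lower bound & $\lambda+1+\max\{1,\nu\}$ & $\lambda+1+\max\{1,\bar\nu\}$\\ \bottomrule
\end{tabular}
\caption{Spin counts as exponents of $W$. The last row combines Theorem~\ref{thm:deep} with the trivial bound $d\ge p$.}
\label{tab:law}
\end{table}

The last two rows of Table~\ref{tab:law} differ by at most $\omega(1)-2<0.38$~\cite{cw}, by splitting a rectangular product into square ones. The difference is zero for $\nu\le0.3$~\cite{legall}. By Fact~\ref{fact:lr} below, it tends to zero as $\nu$, respectively $\bar\nu$, grows. It vanishes everywhere if $\omega(1)=2$. Supplementary Section~\ref{sec:upper} proves Theorem~\ref{thm:upper}.

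\subsection{Adaptive hybrid algorithms}

A hybrid algorithm need not hold the training problem in any single Hamiltonian. We allow its classical host to know the dataset and to compute without limit. We require only that it respect a side constraint $\theta\in G$ that it accesses through the machine. Such a constraint could be a deployment rule or a further block of data in a decomposition method.

\begin{definition}[Hybrid protocol]\label{def:protocol}
Let $G\subseteq\{0,1\}^p$ be nonempty and unknown to the host. A \emph{call} specifies a Hamiltonian on $d\ge p$ spins with $B$-bit integer coefficients, together with any number of disjoint blocks of $p$ spins. Among the states whose blocks all lie in $G$, the machine returns one of least energy, breaking ties lexicographically.

A \emph{protocol with tolerance $\varepsilon$} makes calls adaptively and may use randomness. Whenever $G$ contains a zero-error string, it must output a member of $G$ with error at most $\varepsilon$, with probability at least $2/3$. Its number of calls is the maximum over all $G$ and all random choices.
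\end{definition}

One call to an encoding from Theorem~\ref{thm:upper} is such a protocol. Polynomially many adaptive calls remain subject to the earlier lower bounds.

\begin{theorem}[Lower bounds for hybrid protocols]\label{thm:protocol}
Fix $\delta\in(0,1)$ and $C\ge1$.
\begin{enumerate}
\item Under Hypothesis~\ref{hyp:dnf}, there is a $k$ such that, for infinitely many $m$, every protocol for $\mathcal P_{k,m}$ with tolerance zero and at most $N^C$ calls has $dB>N^{1-\delta}$.
\item Under Hypothesis~\ref{hyp:formula}, fix $\lambda,\nu>0$. For infinitely many $t$, every protocol with tolerance zero and at most $W^C$ calls, on any admissible dataset, has $dB>(NU)^{1-\delta}$. For any fixed tolerance $\varepsilon<1$, the same holds with the bound $(U\min\{N,P\})^{1-\delta}$.
\end{enumerate}
\end{theorem}

The factor $B$ is small in practice: \cite{li} uses logarithmic precision, and \cite{radons} works with an 8-bit machine. For $\nu>1$, the theorem excludes protocols that use polynomially many calls of single-sample size $P^{1+o(1)}$ and logarithmic precision, whatever consensus variables or multiplier updates they employ. This is consistent with the convergence theorem for the decomposition in~\cite{li}, which concerns the value of a relaxation.

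\section{Methods}
\subsection{Computational tools}

\begin{fact}[Lotti and Romani~\cite{lr}]\label{fact:lr}
$\omega(\kappa)-\kappa\to1$ as $\kappa\to\infty$.
\end{fact}

We use the following standard consequence. The number of products in a bilinear algorithm is unchanged when the three matrix dimensions are permuted. Recursing on one fixed algorithm, with denominators cleared, gives a straight-line program whose total length has the same exponent. On $B$-bit inputs its intermediate values have $O(B+\log d)$ bits. Hence, for every $\eta>0$ and every sufficiently large integer $\kappa$, integer products of the shapes $(d\times d^\kappa)(d^\kappa\times d)$ and $(d\times d)(d\times d^\kappa)$ have uniform circuits of size
\begin{align}\label{eq:mm}
O_{\eta,\kappa}\bigl(d^{\kappa}(dB)^{1+\eta}\bigr).
\end{align}

We describe verifiers as nondeterministic random-access machines with advice. Time $\tau$ and advice length $a$ give nondeterministic circuits of size $(\tau+a)\log^{O(1)}(\tau+a)$~\cite{gs,pf}.

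Finally, a circuit of size $s$ that accepts some input yields a Hamiltonian on $O(s)$ spins whose ground states are its accepting computations. Give each wire a spin, use copy gates to bound the fan-out, and add the penalties
\begin{align}\label{eq:gates}
ab-2c(a+b)+3c,\qquad (a+c-1)^2,\qquad (a-c)^2,\qquad 1-c
\end{align}
for $c=a\wedge b$, for $c=\neg a$, for $c=a$ and for the output $c$, respectively. The first is Rosenberg's penalty~\cite{rosenberg}. Each is a nonnegative integer that vanishes exactly when its condition holds.

\subsection{Second-moment certificates}\label{sec:moment}

\begin{proof}[Proof of Theorem~\ref{thm:batch}]
For a state $v$, write $\bar v=(v,1)$. Choose a real symmetric matrix $Q$ such that
\begin{align}
H(v)-\min H=\langle Q,\bar v\bar v^\top\rangle\ge0\qquad(v\in\{0,1\}^d).
\end{align}
Let $\mathcal L$ be the linear span of the matrices $\bar v\bar v^\top$ over all ground states $v$. Then $Q$ is orthogonal to $\mathcal L$. Given states $v_1,\dots,v_K$, form
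\begin{align}
X=\sum_{i=1}^K\bar v_i\bar v_i^\top=VV^\top,\qquad V=[\bar v_1\ \cdots\ \bar v_K].
\end{align}
If all $v_i$ are ground states, then $X\in\mathcal L$. Conversely, if $X\in\mathcal L$, then
\begin{align}
0=\langle Q,X\rangle=\sum_{i=1}^K\bigl(H(v_i)-\min H\bigr).
\end{align}
Every summand is nonnegative, so every $v_i$ is a ground state.

By \eqref{eq:mm}, computing $X$ takes $O(Kd^{1+\eta})$ gates. The space $\mathcal L$ has a basis of at most $(d+1)^2$ matrices with entries in $\{0,1\}$, which we hardwire. The entries of $X$ have $O(\kappa\log d)$ bits. Gaussian elimination therefore tests $X\in\mathcal L$ with $O_\kappa(d^{c_0})$ gates, for an absolute constant $c_0$. Taking $\kappa\ge c_0$ proves the first claim. The real coefficients of $H$ never enter the circuit. The second claim follows from \eqref{eq:gates}.
\end{proof}

\subsection{From small Ising models to short tautology proofs}

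Let $\mathcal C$ be either the class of $k$-DNFs or the class of formulas with at most $n^c$ leaves on $n$ variables. Let $\mathcal C_m$ denote, respectively, the $k$-DNFs on $m$ variables or the formulas with at most $m^{c+1}$ leaves on $m$ variables, with constants allowed.

\begin{definition}[Tautology embedding]\label{def:embed}
Consider training problems indexed by $t$, in which a classifier can be evaluated on a sample in time $p2^{o(t)}$. They \emph{embed $\mathcal C$ at rate $\mu$ with gap $\varepsilon$} if there is $m=\mu t+o(t)$ for which the following holds. An algorithm with advice maps each $\phi\in\mathcal C_m$ and each string $\pi$ of a prescribed length to a code string $\theta(\phi,\pi)$. That length and the running time are at most $p2^{o(t)}$, and:
\begin{enumerate}
\item[(a)] the error of $\theta(\phi,\pi)$ is either zero or greater than $\varepsilon$;
\item[(b)] $\phi$ is a tautology if and only if $\theta(\phi,\pi)$ has zero error for some $\pi$.
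\end{enumerate}
\end{definition}

\begin{proposition}[Transfer to tautologies]\label{prop:transfer}
For all $\mu>\delta>0$ and $C\ge1$ there is a $\gamma>0$, independent of $\mathcal C$, with the following property. Suppose that a sequence of problems embeds $\mathcal C$ at rate $\mu$ with gap $\varepsilon$, using at most $2^{Ct}$ bits for the dataset and the advice. Suppose also that, for all large $t$, the problem has either
\begin{enumerate}
\item an $\varepsilon$-encoding with $d\le2^{(\mu-\delta)t}$ spins, or
\item a protocol with tolerance $\varepsilon$, at most $2^{Ct}$ calls, and $dB\le2^{(\mu-\delta)t}$.
\end{enumerate}
Then the tautologies in $\mathcal C$ have nondeterministic circuits of size $O(2^{(1-\gamma)n})$.
\end{proposition}

\begin{proof}
Set $\eta=\delta/(2\mu)$, so that $(\mu-\delta)(1+\eta)\le\mu-\delta/2$. Choose $\kappa$ as in the proof of Theorem~\ref{thm:batch}, so that \eqref{eq:mm} also holds, and put $A=C+(\kappa+4)\mu$.

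Given $\Psi\in\mathcal C$ on $n$ variables, let $t=\lfloor n/(2A)\rfloor$. For large $n$ we have $m\le n$ and $m=\Theta(n)$. Fixing the last $n-m$ variables in all possible ways gives $K=2^{n-m}$ formulas $\phi_1,\dots,\phi_K\in\mathcal C_m$. The verifier guesses strings $\pi_j$ and computes $\theta_j=\theta(\phi_j,\pi_j)$. Since $p\le d$, this takes time $Kd2^{o(t)}$. By (b), it remains to certify that all $\theta_j$ have zero error. We show that this can be done with time and advice
\begin{align}\label{eq:budget}
2^{o(n)}\bigl(K2^{(\mu-\delta/2)t}+2^{At}\bigr)\le2^{\,n-\delta n/(4A)+o(n)}.
\end{align}
The proposition then follows with $\gamma=\delta/(5A)$.

\emph{Encodings.} Guess auxiliary spins $v_j$ for every $j$. Apply the circuit of Theorem~\ref{thm:batch}, supplied as advice, to the states $(\theta_j,v_j)$ in groups of $d^\kappa$. Pad the last group by repetition. If every $\theta_j$ has zero error, some guess is accepted. If a guess is accepted, every $\theta_j$ has error at most $\varepsilon$, and hence zero error by (a). The cost is $(K+d^\kappa)d^{1+\eta}2^{o(n)}$, which is within \eqref{eq:budget}.

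\emph{Protocols: the advice.} Let $\mathcal F$ be the set of strings $\theta(\phi,\pi)$ with nonzero error. It is nonempty, because not every formula is a tautology. If $\theta$ has zero error, then by (a) the only correct output for $G=\mathcal F\cup\{\theta\}$ is $\theta$. The probability that $p$ independent runs all fail on this $G$ is at most $3^{-p}$. A union bound lets us fix the random choices of $p$ runs so that, for every zero-error $\theta$, at least one run succeeds.

Execute these runs with $G=\mathcal F$. The advice records each call, indexed by $i$, its answer $v_i^\star$, and those outputs that have zero error. Order the states of each call by energy and then lexicographically.

\emph{Protocols: the certificate.} A string $\theta$ is certified if it is a recorded output, or if there are a recorded call $i$ and a state $v$ such that
\begin{align}\label{eq:certificate}
v\text{ strictly precedes }v_i^\star,\qquad\text{and every block of }v\text{ lies in }\mathcal F\cup\{\theta\}.
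\end{align}
No member of $\mathcal F$ is certified, because $v_i^\star$ is the first feasible state for $G=\mathcal F$. Thus a certified $\theta_j$ has zero error.

Conversely, let $\theta$ have zero error, and take a run that succeeds on $\mathcal F\cup\{\theta\}$. If it receives the same answers as on $\mathcal F$, then $\theta$ is a recorded output. Otherwise consider the first answer that differs. It answers a recorded call, and it is the first state of a larger feasible set. It therefore satisfies \eqref{eq:certificate}.

\emph{Protocols: the cost.} To certify that a block lies in $\mathcal F$, guess a pair $(\phi,\pi)$ that produces it and a sample that it misclassifies. There are at most $d/p$ blocks, so this costs $d2^{o(t)}$ per state. To compute energies, group the guessed states by their call. Write that call's energy as $v^\top Q_iv$, dropping the constant and placing linear terms on the diagonal. Multiply $Q_i$ by the states, $d^\kappa$ at a time, and take one inner product per state. There are at most $p2^{Ct}$ recorded calls. By \eqref{eq:mm}, the total cost is
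\begin{align}
\bigl(K+p2^{Ct}d^\kappa\bigr)(dB)^{1+\eta}2^{o(n)}.
\end{align}
This and the advice length are within \eqref{eq:budget}.
\end{proof}

\section{Conclusion}

Under the stated hypotheses, dense and precise couplers do not let an Ising machine absorb a dataset without spending spins on it. For deep networks and encodings that retain all zero-error solutions, the cost is governed by the number of neurons times the number of samples. At fixed tolerance, subsampling caps the second factor at about the number of parameters. Fast matrix multiplication approaches these costs, and adaptive protocols with short coefficients face the same lower bounds.

Three cases remain outside the results. We prove nothing about a polynomial-time reduction that retains only some optimum and cannot respect a side constraint. We do not bound conic models whose real variables have unlimited precision. Finally, the gap in Table~\ref{tab:law} remains wherever matrix multiplication is not known to have its ideal exponent.

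\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\theHsection}{supp.\arabic{section}}
\renewcommand{\theHequation}{supp.\arabic{equation}}
\begin{center}{\Large\bfseries Supplementary Information}\end{center}

\section{Extended Related Work}

\subsection{Auxiliary Variables and Decomposition}

The closest general bounds are those of Anthony et al.~\cite{abcg}. In the worst case, quadratization needs $\Theta(2^{p/2})$ auxiliary variables for functions of $p$ bits and $\Omega(p^{k/2})$ for functions of fixed degree $k$. These bounds are unconditional and equal the square root of the number of monomials. Corollary~\ref{cor:model} is conditional and almost linear in that number.

Sparsification lower bounds~\cite{dvm} apply to arbitrary polynomial-time reductions. They measure instance bits, so they lose at least a square root when converted into spins. Friedl et al.~\cite{friedl} prove auxiliary-variable bounds for comparison and sorting gates that are linear in the number of gate inputs. In Theorem~\ref{thm:neuron}, the bound is superpolynomial in the number of original variables.

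Cifuentes, Dey and Xu~\cite{cdx} and Li et al.~\cite{li} obtain exact decompositions by sharing exponentially many statistics. Theorem~\ref{thm:protocol} concerns polynomially many calls and does not prescribe what is shared.

\subsection{Sources of the Techniques}

Splitting the variables of a formula and comparing the two parts by an inner product is due to Williams~\cite{w05}. He also used rectangular matrix multiplication to evaluate threshold circuits in batches~\cite{w14}. The polynomial in Section~\ref{sec:tolerance} comes from his Merlin--Arthur protocol~\cite{w16}. Chen and Tell~\cite{ct} used that protocol to show, conditionally, that derandomization must pay a factor close to the input length. The factor $P$ in Theorem~\ref{thm:deep} adapts their idea.

Memorization by threshold networks is well studied; see~\cite{rajput}. We give the construction that we need in full. Theorem~\ref{thm:upper} applies the standard observation that bilinear algorithms save work in models where linear operations are free. The steps added here are the precision-independent moment test, the conversion of protocols into batch certificates, and the embeddings into an arbitrary admissible dataset.

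\section{Proofs for a Single Neuron}\label{sec:neuron}

\begin{proof}[Proof of Theorem~\ref{thm:neuron} and Theorem~\ref{thm:protocol}, part 1]
For a $k$-DNF $\phi$ on $m$ variables, let $\theta(\phi)$ be the indicator vector of its terms. Then $f_{\theta(\phi)}(x_s)=\phi(s)$, so $\theta(\phi)$ has zero error exactly when $\phi$ is a tautology. With $t=m$ and empty $\pi$, this is an embedding at rate one with gap zero. The dataset has at most $2^{2t}$ bits for large $t$, whatever the fixed value of $k$.

Suppose that either lower bound fails for some $\delta\in(0,1)$ and, in the protocol case, some $C$. Then Proposition~\ref{prop:transfer} applies to every $k$ with the same $\gamma$. This contradicts Hypothesis~\ref{hyp:dnf}.

Conversely, suppose that Hypothesis~\ref{hyp:dnf} fails for some $\gamma\in(0,1)$. Every code string is the indicator vector of a $k$-DNF. Hence, for every $k$, the zero-error strings of $\mathcal P_{k,m}$ are recognized by nondeterministic circuits of size $O(N^{1-\gamma})$. By \eqref{eq:gates}, there are exact encodings of the same order. Statement 2 of Theorem~\ref{thm:neuron} then fails for $\delta=\gamma/2$.
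\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:model}]
The zero-error strings of $\mathcal P_{k,m}$ are the solutions of the $N$ inequalities $\langle\theta,x_s\rangle\ge1$, each of which is also a clause. In the variables $\theta'=\mathbf1-\theta$, they are the minimizers of
\begin{align}
\sum_{s\in\{0,1\}^m}\ \prod_{T:\,T(s)=1}\theta'_T.
\end{align}
Each model in the corollary therefore gives an exact encoding. Apply Theorem~\ref{thm:neuron} with $\delta/2$, and subtract the $O(\log^kN)$ code spins.
\end{proof}

\section{Proofs for Deep Networks}\label{sec:deep}

Fix the formula exponent $c$ and take $t$ large. Put
\begin{align}
\Lambda=2^{\lceil\sqrt t\rceil},\qquad w=W/\Lambda,\qquad h=L/\Lambda^3,\qquad u=\log(wh).
\end{align}
Then $w$ and $h$ are powers of two, $wh=U2^{-o(t)}$, and $w^2h=P2^{-o(t)}$. Call a string or a circuit \emph{small} if it has size $t^{O(1)}$, where the exponent may depend on $c$. Every such size is eventually below $\Lambda$.

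\subsection{Three operations inside the network}

\begin{lemma}[Programming the layers]\label{lem:ops}
Suppose that a layer holds a small bit string $R$. Each of the following can be appended to $R$ using at most $L/\Lambda$ further layers, whose parameters can be written down in time $P2^{o(t)}$:
\begin{enumerate}
\item the output of a given small circuit on $R$;
\item the sum $\sum_{z\in\{0,1\}^u}D(R,z)$ in $\F_q$, where $q=2^{O(t)}$ is prime and $D$ is a given small circuit with values in $\F_q$;
\item the entry, at an address contained in $R$, of a given table of at most $w^2h$ small strings.
\end{enumerate}
\end{lemma}

\begin{proof}
On bits, the neurons $\sigma(a)$, $\sigma(1-a)$ and $\sigma(a+a'-1)$ compute a copy, a negation and a conjunction. Biases supply constants. Divide each layer into $w$ \emph{lanes} of $\Lambda$ neurons, and group the layers into \emph{stages} of $\Lambda$ layers. In one stage, a lane can read a small string from anywhere in the preceding layer, evaluate a small circuit one gate per layer, and preserve a small memory. Every lane keeps a copy of $R$. This proves part 1.

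For part 2, identify $\{0,1\}^u$ with the pairs $(i,j)$, where $1\le i\le h$ and $1\le j\le w$. In stage $i$, lane $j$ adds $D(R,(i,j))$ to its accumulator. A further $\log w$ stages add the accumulators in pairs.

For part 3, write the address as $(r_1,r_2,r_3)$, with $1\le r_1\le h$ and $1\le r_2,r_3\le w$. Let $E(i,j,k)_b$ be bit $b$ of the entry at $(i,j,k)$. In a preliminary stage, lane $k$ computes $e_k=\mathbf1[r_3=k]$, which it then preserves. At the start of stage $i$, lane $j$ uses one neuron for each $b$ to compute
\begin{align}
\sigma\Bigl(\sum_{k=1}^wE(i,j,k)_b\,e_k\Bigr)=E(i,j,r_3)_b.
\end{align}
The table bits are the weights of these neurons. The lane stores the result if $(r_1,r_2)=(i,j)$, and otherwise leaves its accumulator, initially zero, unchanged. A further $\log w$ stages combine the accumulators by bitwise disjunction.

Each construction uses at most $(h+t+2)\Lambda\le L/\Lambda$ layers. Every parameter is determined by a small circuit or a table bit, which gives the time bound.
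\end{proof}

\subsection{Turning arbitrary samples into addresses}

\begin{lemma}[Balanced addresses and labels]\label{lem:front}
For every admissible dataset there are a power of two $N_0$, with $N/(128\log N)\le N_0\le N$, and a map $\chi$ from the training inputs to $\{0,1\}^{\log N_0}$ such that:
\begin{enumerate}
\item every string has between $N/(2N_0)$ and $3N/(2N_0)$ preimages;
\item some setting of the first $3L/4$ layers computes $\chi(x)$ and the correct label on every training input $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
A random $\F_2$-linear map to $2\log N$ bits identifies two given distinct inputs with probability $N^{-2}$. Some such map is therefore injective on the dataset. Call its value the \emph{fingerprint} of an input.

The parity of two bits is $\sigma(\sigma(a-a')+\sigma(a'-a))$. A binary tree thus computes each fingerprint bit in $O(t)$ layers, using at most $W/8$ neurons per layer. Compute these bits in turn, while preserving the input and the earlier results. This takes $O(t^2)\le L/2$ layers and fewer than $W/2$ neurons per layer.

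Let $k=2\log N$, let $\rho$ be the least power of two with $\rho\ge32k$, and put $N_0=N/\rho$. View fingerprints as elements of $\F_{N^2}$. Apply a random polynomial of degree less than $k$, and keep $\log N_0$ bits of its value. The resulting addresses are uniform and $k$-wise independent. The inequality of Bellare and Rompel~\cite{br} states that, for even $k\ge4$, a sum $Y$ of $k$-wise independent variables in $[0,1]$ with mean $\rho$ satisfies
\begin{align}
\Pr[|Y-\rho|\ge a]\le8\Bigl(\frac{k\rho+k^2}{a^2}\Bigr)^{k/2}.
\end{align}
For $a=\rho/2$ this is at most $8(8k/\rho)^{k/2}\le8/N^2$. A union bound over the $N_0$ addresses gives a polynomial for which part 1 holds. A small circuit computes the resulting map $\chi$ from the fingerprint.

In case (ii) of Definition~\ref{def:admissible}, the unused half of the first $L/2$ layers computes the label. In case (i), we have $N_0\le w^2h$. At each address, store the fingerprints and labels of its $O(t)$ preimages. One table lookup and one small circuit recover the label. By Lemma~\ref{lem:ops}, everything fits in $3L/4$ layers.
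\end{proof}

The dataset, this setting of the layers and a prime $q$ with $\max\{N,U\}<q\le2\max\{N,U\}$ form the advice of both embeddings below. Their length is at most $2^{(3+\lambda+\nu)t}$, independently of $c$. In each embedding the remaining layers perform a test. The network outputs the correct label if the test passes, and the opposite label if it fails. Unused layers copy the output.

\subsection{The exact embedding}

Let $m=\log N_0+u=(1+\lambda+\nu)t+o(t)$. For $\phi\in\mathcal C_m$, take $\pi$ empty and use Lemma~\ref{lem:ops} to test whether
\begin{align}
\sum_{z\in\{0,1\}^u}\bigl(1-\phi(\chi(x),z)\bigr)=0\quad\text{in }\F_q.
\end{align}
Since $q>2^u$, the test passes exactly when $\phi(\chi(x),z)=1$ for all $z$. Since $\chi$ is onto, the network has zero error exactly when $\phi$ is a tautology. This is an embedding at rate $1+\lambda+\nu$ with gap zero.

\subsection{The embedding with fixed tolerance}\label{sec:tolerance}

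We now make a single falsifying assignment cause errors on almost all samples. Put
\begin{align}
N_1=\min\{N_0,w^2h\},\qquad J=N_1/\Lambda^2,\qquad m=\log J+u=(1+\lambda+\bar\nu)t+o(t).
\end{align}
Let $r(x)\in\{0,\dots,N_1-1\}\subset\F_q$ be given by the first $\log N_1$ bits of $\chi(x)$. Each value is taken by at most $3N/(2N_1)$ samples. By interpolation, choose a polynomial curve $\xi:\F_q\to\F_q^{\log J}$ of degree less than $J$ such that $\xi(0),\dots,\xi(J-1)$ list $\{0,1\}^{\log J}$.

Given $\phi\in\mathcal C_m$, turn $\neg\phi$ into a polynomial $\Phi$ by replacing $\neg a$, $a\wedge b$ and $a\vee b$ with $1-a$, $ab$ and $a+b-ab$. It agrees with $1-\phi$ on bits, and a small circuit evaluates it over $\F_q$. Its degree is at most the number of leaves, which is below $\Lambda$. Following~\cite{w16}, define
\begin{align}
g(r)=\sum_{z\in\{0,1\}^u}\Phi(\xi(r),z),\qquad \deg g<\Lambda J.
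\end{align}
For $0\le r<J$, the value $g(r)$ counts the falsifying assignments that begin with $\xi(r)$, and this count is below $q$. Hence $\phi$ is a tautology exactly when $Z(r)=\prod_{i=0}^{J-1}(r-i)$ divides $g$.

Read $\pi$ as the coefficient list, reduced modulo $q$, of a polynomial of degree less than $(\Lambda-1)J$. Set $g_\pi=\pi Z$. Fast interpolation and multipoint evaluation~\cite[Chapter~10]{gg} compute the table
\begin{align}
r\longmapsto\bigl(\xi(r),g_\pi(r)\bigr),\qquad0\le r<N_1,
\end{align}
in time $N_1t^{O(1)}\le P2^{o(t)}$. The network $\theta(\phi,\pi)$ looks up the entry at $r(x)$, computes the sum $g(r(x))$, and tests whether it equals $g_\pi(r(x))$. These are three operations from Lemma~\ref{lem:ops}.

If $g_\pi=g$, the network has zero error. Otherwise the two polynomials agree at fewer than $\Lambda J=N_1/\Lambda$ points, so
\begin{align}
\err(\theta(\phi,\pi))\ge1-\frac{3}{2\Lambda}>\varepsilon
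\end{align}
for large $t$. Some $\pi$ gives $g_\pi=g$ exactly when $Z$ divides $g$. This is an embedding at rate $1+\lambda+\bar\nu$ with gap $\varepsilon$.

\begin{proof}[Proof of Theorem~\ref{thm:deep} and Theorem~\ref{thm:protocol}, part 2]
Suppose that one of the stated bounds fails. Then, for every large $t$, some admissible dataset has an encoding or a protocol that violates it. Choose one such dataset for each $t$, and use the corresponding embedding above. Its rate $\mu$ satisfies $NU=\Theta(2^{\mu t})$ in the exact case and $U\min\{N,P\}=\Theta(2^{\mu t})$ at fixed tolerance. Thus $d$, or $dB$, is at most $2^{(\mu-\mu\delta/2)t}$ for large $t$.

The embedding exists for every $c$, and neither its rate nor the bound on its advice depends on $c$. Proposition~\ref{prop:transfer} therefore gives one $\gamma>0$ that works for every $c$. This contradicts Hypothesis~\ref{hyp:formula}.
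\end{proof}

\section{Construction of the Smaller Encodings}\label{sec:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For one layer, let $M$ be the weight matrix, $b$ the bias vector and $A\in\{0,1\}^{W\times N}$ the matrix of incoming activations. Take a tensor power of a fixed bilinear algorithm and clear denominators. This gives identities
\begin{align}
\Delta\,(MA)_{is}=\sum_{j=1}^R\zeta_{isj}\,\alpha_j(M)\,\beta_j(A),\qquad R=O(W^{\omega(\nu)+\delta/2}),
\end{align}
where $\alpha_j$ and $\beta_j$ are linear forms. Their coefficients, the $\zeta_{isj}$ and $\Delta\ge1$ are integers of magnitude $W^{O(1)}$.

Introduce signed binary registers of $O(\log W)$ spins for $\alpha_j(M)$ and $\beta_j(A)$, and enforce their values by squared linear penalties. For each $j$, introduce a spin for every product of a bit of the first register with a bit of the second. Enforce it by the first penalty in \eqref{eq:gates}. The product $\alpha_j(M)\beta_j(A)$ is then a linear form $\Pi_j$ in $O(\log^2W)$ spins.

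For each neuron $i$ and sample $s$, introduce an outgoing activation bit $a_{is}$ and a binary-coded slack $e_{is}\in\{0,\dots,2W-1\}$. Add the square of
\begin{align}
\sum_{j=1}^R\zeta_{isj}\Pi_j+\Delta\bigl(b_i-1+2W(1-a_{is})-e_{is}\bigr).
\end{align}
When the earlier penalties vanish, this expression is $\Delta(z-1+2W(1-a_{is})-e_{is})$, where $z\in[-W-1,W+1]$ is the integer pre-activation. It can vanish with $a_{is}=1$ exactly when $z\ge1$, and with $a_{is}=0$ exactly when $z\le0$. It therefore enforces $a_{is}=\sigma(z)$.

Let $\mathsf{Pen}$ be the sum of all penalties over all layers. It is a quadratic polynomial with nonnegative integer values. For each $\theta$, it vanishes precisely on the correct computation. With labels $y_s$, set
\begin{align}
H=(N+1)\,\mathsf{Pen}+\sum_{s=1}^N\bigl(a^{(L)}_{1s}-y_s\bigr)^2.
\end{align}
The correct computation has energy $N\err(\theta)\le N$, and every other state has energy at least $N+1$. Hence $H$ is a quadratization of $N\err(\theta)$. Its coefficients have $O(\log W)$ bits. Since $\omega(\nu)\ge\max\{2,1+\nu\}$, its number of spins is
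\begin{align}
O\bigl(L(R\log^2W+W^2+WN\log W)\bigr)=O(LW^{\omega(\nu)+\delta}).
\end{align}
This proves part 1.

For part 2, if $\nu\le2+\lambda$ use part 1. Otherwise draw $N'=\lceil(p+1)/\varepsilon\rceil=O(W^{2+\lambda})$ samples independently and uniformly. The probability that some string with error above $\varepsilon$ fits all of them is at most $2^p(1-\varepsilon)^{N'}<1/2$. Fix a subsample for which this does not happen, and apply the construction to it. Its ground energy is zero, because the dataset is realizable. Its ground states include every zero-error network and no network with error above $\varepsilon$.
\end{proof}

\end{document}
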